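# Finite termination and optimal convergence of geodesic iterations for finite groups of nonexpansive mappings in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a geodesic iteration can find a common fixed point of nonexpansive mappings that generate a finite group $G$. The algorithms may use exponential maps, geodesic segments and weighted barycenters of at most $m$ points. They are deterministic, stay in a ball of prescribed radius, and may adapt to the metric along the curves they have drawn. We prove a dichotomy. If every composition factor of $G$ embeds in the symmetric group $S_m$, finitely many steps give an exact fixed point on every Hadamard manifold. Otherwise, for curvature in $[-2,0]$ and initial error at most one, the optimal worst-case number of steps for accuracy $\varepsilon$ has order $\log\log(1/\varepsilon)$. In particular, a finite Mann-type scheme that is exact on all Hadamard manifolds exists if and only if $|G|$ is a power of two. An Abel–Ruffini theorem for symmetric means on Hadamard manifolds follows.

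**Key Words:** Hadamard manifold, Nonexpansive mapping, Finite termination, Barycenter, Lower complexity bound.

**2020 Mathematics Subject Classification:** Primary 47H10; Secondary 47J26, 53C22, 68Q17.

## 1 Introduction

Let $M$ be a Hadamard manifold, and let $S,T:M\to M$ be nonexpansive. The common fixed point problem reads:

$$\text{Find } x\in M \text{ such that } Sx=x=Tx. \tag{1}$$

Write $x\#_t y=\exp_x(t\exp_x^{-1}y)$. The iteration of Mann [14], studied on Hadamard manifolds by Li *et al.* [12], is

$$x_{n+1}=x_n\#_{a_n}Tx_n. \tag{2}$$

Many longer schemes have been designed in order to converge faster. The method of Agarwal *et al.* [1] takes the form

$$y_n=x_n\#_{b_n}Tx_n,\qquad x_{n+1}=Tx_n\#_{a_n}Ty_n. \tag{3}$$

Recently, Khan, Abbas and Ciobanescu [10] proved convergence of the four-step method

$$\begin{cases} w_n=T(x_n\#_{c_n}Tx_n),\\ z_n=T(w_n\#_{b_n}Sw_n),\\ y_n=S(z_n\#_{a_n}Tz_n),\\ x_{n+1}=Sy_n.\end{cases} \tag{4}$$

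Adapting an example from [9], they compared it with earlier methods on a point reflection of hyperbolic space. Their iteration counts fall sharply as the parameters approach $1/2$. At that value the method is exact, because $x\#_{1/2}Tx$ is fixed by an isometric involution $T$.

This suggests asking how much longer schemes can achieve when $S$ and $T$ generate a finite group. In Euclidean space, finitely many convex combinations give the mean of an orbit, which solves (1). In a Hadamard manifold the barycenter of an orbit also solves (1), but it is only defined implicitly. Can some finite scheme reach a solution? If not, what is the fastest possible convergence?

The known complexity results do not answer these questions. Leuştean [11] obtained rates for (2) in CAT(0) spaces. Park and Ryu [16] and Jang and Ryu [7] proved lower bounds for fixed point computation in Euclidean spaces. Criscitiello and Boumal [6] and Criscitiello [5] proved lower bounds for convex optimization on curved spaces. In these lower bounds the space is given and the mapping or function is unknown. Here the mappings are completely known, and the difficulty comes from the geometry.

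The closest earlier work concerns matrix means. Ando *et al.* [2] observed that certain natural compositions of two-variable geometric means are not symmetric, and Bini *et al.* [3] constructed a symmetric mean by a cubically convergent iteration. Poloni [17] built a symmetric mean of four matrices from means of three. He also found a group-theoretic obstruction for five or more matrices, restricted to symmetries that follow formally from those of the component means. In a different direction, Lytchak and Petrunin [13] showed that convex hulls for generic metrics behave very differently from Euclidean ones.

In this paper we answer both questions, in the worst case over Hadamard manifolds, for every finite group $G$. We allow barycenters of up to $m$ points, so that (2)–(4) correspond to $m=2$. If $G$ has a chain of subgroups from $\{1\}$ to $G$ with successive indices at most $m$, a finite scheme is exact. Otherwise, let $e_N$ be the optimal error after $N$ steps, for curvature in $[-2,0]$ and initial error at most one. We prove that

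$$\exp(-A_2^{\,N})\le e_N\le \exp(-A_1^{\,N})$$

for large $N$, with constants $1<A_1<A_2$.

The main contribution is the lower bound. It covers all deterministic algorithms of bounded range that see the metric only along the curves they draw. It holds in a fixed dimension, with curvature arbitrarily close to $-1$. For $m=2$ it already holds for a rotation of order three of a surface. The proof applies the resisting oracle principle of Nemirovski and Yudin [15] to the Riemannian metric.

## 2 Preliminaries

Manifolds are smooth and finite-dimensional. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $d$ for the Riemannian inner product, norm and distance, and $\operatorname{Rm}$ for the curvature tensor. In a group of nonexpansive bijections, every element has a nonexpansive inverse and is therefore an isometry.

**Proposition 1.** [4, 18] *Let $M$ be a Hadamard manifold and $p\in M$.*

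1. *For $t\in[0,1]$,*
$$d^2(x\#_ty,p)\le(1-t)d^2(x,p)+t\,d^2(y,p)-t(1-t)d^2(x,y).$$
2. *The distance between two geodesics is a convex function of the parameter. So is the distance from a geodesic to a closed convex set.*
3. *If $\alpha$ is a complete unit-speed geodesic and $\alpha(0)$ is its point nearest to $p$, then $d^2(p,\alpha(t))\ge d^2(p,\alpha(0))+t^2$.*
4. *The map $\exp_p^{-1}$ is nonexpansive. If the curvature is at least $-2$, then $\exp_p$ is $\Lambda$-Lipschitz on the ball of radius $\rho\le1$, where $\Lambda=\sinh(\sqrt2\rho)/(\sqrt2\rho)$ satisfies $\Lambda^2\le1+\rho^2$.*

**Proposition 2.** [8, 19] *Let $p_1,\dots,p_k\in M$ and $w_i>0$ with $\sum w_i=1$. The function $\sum w_id^2(\cdot,p_i)$ has a unique, nondegenerate minimizer $z$, called the barycenter. If $\gamma_i:[0,1]\to M$ is the geodesic from $p_i$ to $z$, then $z$ is characterized by*

$$\sum_i w_i\gamma_i'(1)=0. \tag{5}$$

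*Barycenters commute with isometries and lie in every closed convex set containing the points.*

In particular, if a finite group $G$ acts by isometries, the equal-weight barycenter of an orbit belongs to the common fixed point set $\operatorname{Fix}(G)$. Hence

$$d(x,\operatorname{Fix}(G))\le\max_{g\in G}d(x,gx). \tag{6}$$

**Definition 1.** An *$m$-chain* in a finite group $G$ is a sequence of subgroups $\{1\}=G_0<G_1<\dots<G_s=G$ with $[G_j:G_{j-1}]\le m$.

**Lemma 1.** *A finite group has an $m$-chain if and only if all its composition factors embed in $S_m$. If it has none, it contains a nontrivial subgroup $H$ with no proper subgroup of index at most $m$.*

*Proof.* Having an $m$-chain passes to subgroups, quotients and extensions. A simple group with an $m$-chain acts faithfully on at most $m$ cosets. Conversely, successive point stabilizers give an $m$-chain in any subgroup of $S_m$. For the last assertion, start at $G$ and pass to proper subgroups of index at most $m$ for as long as possible. $\square$

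**Lemma 2.** *Let a finite group $H$ with no proper subgroup of index at most $m$ act isometrically on a metric space. If an orbit is covered by $m$ sets of diameter at most $s$, then its diameter is at most $|H|s$.*

*Proof.* Join two points of the orbit when their distance is at most $s$. This graph has at most $m$ components, and $H$ permutes them transitively. The stabilizer of a component is therefore $H$, so the graph is connected. $\square$

## 3 Main results

Throughout, $G$ is a nontrivial finite group, $m\ge2$ is an integer and $R\ge2$. An *instance* consists of a Hadamard manifold $M$, an isometric action of $G$ and a point $x_0\in M$. The action need not be faithful. Let $\mathcal H(G)$ be the class of instances with curvature in $[-2,0]$ and $d(x_0,\operatorname{Fix}(G))\le1$.

**Definition 2.** Put $K_0=Gx_0$. Given $K_n$, a *move* is one of the following operations.

- **(B)** Choose $k\le m$ points $p_i\in K_n$ and positive weights $w_i$ with sum one. Draw the geodesics $\gamma_i:[0,1]\to M$ from the $p_i$ to their barycenter $z$.
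- **(E)** Choose $p_1\in K_n$ and $\xi\in T_{p_1}M$. Draw $\gamma_1(t)=\exp_{p_1}(t\xi)$ for $t\in[0,1]$.

The curves $\gamma_i$ are the *legs* of the move, and the $p_i$ are its *initial points*. The set $K_{n+1}$ is the union of $K_n$ and all $G$-images of the legs.

An *$m$-algorithm* is a deterministic rule for choosing the moves. It may use the underlying smooth manifold, the action, $x_0$, the previous moves and legs, and the germ of the metric along $K_n$. It uses no other information about the metric. It has *range $R$* if, on every instance in $\mathcal H(G)$, all drawn points lie within distance $R$ of $x_0$. We set

$$e_N(G,m,R)=\inf\ \sup_{\mathcal H(G)}\ d(K_N,\operatorname{Fix}(G)),$$

where the infimum is over all $m$-algorithms of range $R$.

**Remark 1.** *A move (B) with $k=2$ draws the whole segment $[p_1,p_2]$. Thus (2)–(4) are $2$-algorithms of range $2$. Moves (E) cover extrapolation, inertia and linear combinations in tangent spaces. Parameters may depend arbitrarily on the lengths, angles, parallel transports and curvatures measured so far. Some limit on knowledge of the metric is necessary, since otherwise a single move (E) could be aimed at a fixed point.*

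We begin with the constructive results. Enumerate $G=\{g_1,\dots,g_{|G|}\}$ and define

$$\begin{cases} y_1=g_1x_n,\\ y_j=y_{j-1}\#_{1/j}\,g_jx_n,\quad 2\le j\le|G|,\\ x_{n+1}=y_{|G|}.\end{cases} \tag{7}$$

This is Sturm's inductive mean [19] of the orbit, and it takes $|G|-1$ moves. The first part of the next theorem uses the idea behind Poloni's four-matrix mean [17]. The second is in the spirit of [3].

**Theorem 1.** *Let $G$ act isometrically on a Hadamard manifold.*

1. *If $G$ has an $m$-chain of length $s$, then $s$ moves (B) produce a common fixed point.*
2. *For every $G$, the errors $\rho_n=d(x_n,\operatorname{Fix}(G))$ of (7) satisfy*
$$\rho_{n+1}^2\le\Big(1-\frac1{2|G|^2}\Big)\rho_n^2.$$
*If the curvature is at least $-2$ and $\rho_n\le1$, then also $\rho_{n+1}\le|G|\rho_n^2$.*

*Both procedures have range $2$.*

*Proof.* If $y$ is fixed by $G_{j-1}$, then $G_jy$ has at most $m$ points, and their equal-weight barycenter is fixed by $G_j$. This proves the first assertion. The claim about the range holds because balls centered at a common fixed point are convex and invariant.

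Let $p\in\operatorname{Fix}(G)$ be nearest to $x_n$, and put $s_j=d(y_{j-1},g_jx_n)$. By Proposition 1,

$$j\,d^2(y_j,p)\le(j-1)d^2(y_{j-1},p)+\rho_n^2-\tfrac12s_j^2.$$

Every point of the orbit is within $\sum s_j$ of $y_1$. Hence (6) gives $\rho_n\le\sum s_j$, and so $\sum s_j^2\ge\rho_n^2/|G|$. Summing over $j$ proves the linear estimate.

Now assume the curvature bound. Let $x,y$ lie within $\rho_n$ of $p$, and let $\xi,\xi',\zeta$ be the images of $x,y,x\#_ty$ under $\exp_p^{-1}$. Then

$$\|\zeta-\xi\|\le t\Lambda\|\xi-\xi'\|,\qquad \|\zeta-\xi'\|\le(1-t)\Lambda\|\xi-\xi'\|.$$

It follows that

$$\begin{aligned}\|\zeta-(1-t)\xi-t\xi'\|^2&=(1-t)\|\zeta-\xi\|^2+t\|\zeta-\xi'\|^2-t(1-t)\|\xi-\xi'\|^2\\&\le t(1-t)(\Lambda^2-1)\|\xi-\xi'\|^2\le\rho_n^4.\end{aligned}$$

Thus $\exp_p^{-1}x_{n+1}$ is within $|G|\rho_n^2$ of the arithmetic mean of the vectors $\exp_p^{-1}(gx_n)$. This mean is the orthogonal projection of $\exp_p^{-1}x_n$ onto the $G$-fixed subspace $T_p\operatorname{Fix}(G)$. It vanishes because $p$ is the nearest fixed point. $\square$

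We turn to the lower bound. The plan is to bend each new leg away from the fixed points by a small invariant change of the metric, leaving everything drawn earlier untouched.

Fix a nontrivial subgroup $H\le G$ with no proper subgroup of index at most $m$. Let $E$ be one of the following orthogonal representations of $G$:

- **(a)** the sum of $4m|G|$ copies of the real regular representation;
- **(b)** the plane with a faithful action by rotations, when $m=2$ and $G=H$ is cyclic of odd order.

Write $x\cdot y$, $|x|$ and $B(x,r)$ for the Euclidean inner product, norm and closed balls. Let $E^H$ be the subspace fixed by $H$, let $\pi$ be the orthogonal projection onto its complement, and put

$$\Sigma=\bigcup_{g\in G}gE^H.$$

This is a finite union of proper subspaces, and it contains every $G$-fixed point.

Let $M_u$ be the open unit ball of $E$ with the metric

$$e^{2\varphi}|dx|^2,\qquad \varphi(x)=\log\frac2{1-|x|^2}+u(x).$$

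Call $u$ *admissible* if it is smooth, $G$-invariant and compactly supported, and $\|u\|_{C^3}\le\eta$ in Euclidean coordinates. The space $M_0$ is hyperbolic space. By the formula for a conformal change, the curvature tensor of $M_u$ differs by $O(\eta)$ from that of constant curvature $-1$. For small $\eta$, therefore, $M_u$ is a Hadamard manifold with curvature in $[-2,0]$, and $e^\varphi\ge1$. A geodesic of speed $\ell$ satisfies

$$\gamma''=|\gamma'|^2\nabla\varphi-2(\nabla\varphi\cdot\gamma')\gamma',\qquad\text{equivalently}\qquad (e^{2\varphi}\gamma')'=\ell^2\nabla\varphi. \tag{8}$$

The data $(p_i,w_i)$ or $(p_1,\xi)$ of a move determine legs in every $M_u$. We only consider data for which the hyperbolic distances from $0$ to the $p_i$, and the hyperbolic length of $\xi$, are at most $4R$. All curves used below then lie in a fixed compact ball, on which Euclidean and Riemannian distances are comparable.

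The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $G,m,R$. In particular, they are independent of the weights and of the small number $\eta$.

A function or vector field along a move is a family $J=(J_i)$, with one member on each leg. Primes on such vector fields denote covariant derivatives. We use the boundary conditions

$$\begin{aligned}&\text{(B)}\quad J_i(0)=0,\quad J_1(1)=\dots=J_k(1),\quad \textstyle\sum_iw_iJ_i'(1)=0;\\&\text{(E)}\quad J_1(0)=J_1'(0)=0.\end{aligned} \tag{9}$$

For a continuous scalar function $f$ along a move, define

$$(\mathcal Pf)_i(t)=\begin{cases}\displaystyle\int_0^1\min(t,s)\big(1-\max(t,s)\big)f_i(s)\,ds+t\sum_jw_j\int_0^1sf_j(s)\,ds&\text{for (B)},\\[2mm]\displaystyle\int_0^t(t-s)f_1(s)\,ds&\text{for (E)}.\end{cases}$$

Put $\sigma=1$ for (B) and $\sigma=-1$ for (E). Then $\sigma\mathcal Pf$ solves $-v''=f$ with (9).

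**Lemma 3.** *The following estimates hold along every move.*

1. *If $f\ge0$, then $\mathcal P\mathcal Pf\le2\mathcal Pf$.*
2. *Let $b$ be continuous with $0\le b\le C$. The equation $-v''+bv=f$ has a unique solution satisfying (9). If $f\ge0$, then $\sigma v\asymp\mathcal Pf$.*
3. *If $J''+\operatorname{Rm}(J,\gamma')\gamma'=-f$ and (9) holds, then*
$$\|J\|\le C\mathcal P\|f\|,\qquad \|J\|+\|J'\|\le C\sup\|f\|.$$

*Proof.* Consider first a move (E). Assertion 1 holds because $\mathcal Pf$ is nondecreasing. Assertion 2 holds because the solution of $\psi''=b\psi$ with $\psi(s)=0$ and $\psi'(s)=1$ satisfies $\psi(t)\asymp t-s$ for $t\ge s$. The first estimate in 3 follows from $\|J\|\le\mathcal P(\|f\|+C\|J\|)$ and Gronwall's inequality.

Now consider a move (B). For assertion 1, put

$$Z=\sum_jw_j\int_0^1sf_j\,ds,\qquad \beta_i=\int_0^1s(1-s)f_i\,ds.$$

Then $\sum w_i\beta_i\le Z$ and $t(1-t)\beta_i+tZ\le(\mathcal Pf)_i(t)\le\beta_i+Z$. Hence

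$$(\mathcal P\mathcal Pf)_i(t)\le\tfrac12t(1-t)(\beta_i+Z)+tZ\le2(\mathcal Pf)_i(t).$$

For assertion 2, let $\psi_i,\tilde\psi_i$ solve $\psi''=b_i\psi$ with $\psi_i(0)=\tilde\psi_i(1)=0$ and $\psi_i'(0)=-\tilde\psi_i'(1)=1$. Then $\psi_i\asymp t$, $\psi_i'\asymp1$ and $\tilde\psi_i\asymp1-t$. The solution is

$$v_i(t)=\frac1{\psi_i(1)}\Big(v_*\psi_i(t)+\int_0^1\psi_i(\min(t,s))\tilde\psi_i(\max(t,s))f_i(s)\,ds\Big),$$

where the last condition in (9) requires

$$v_*\sum_j\frac{w_j\psi_j'(1)}{\psi_j(1)}=\sum_j\frac{w_j}{\psi_j(1)}\int_0^1\psi_jf_j\,ds.$$

For $f\ge0$ we get $v_*\asymp Z$, and assertion 2 follows.

For assertion 3, let $Q=\|J\|-\mathcal P\|f\|$. Where $Q>0$, we have $J\ne0$, and nonpositive curvature gives $Q''\ge0$. Also $Q_i(0)=0$. If $Q$ were positive somewhere, it would therefore be positive at $z$, and then $Q_i'(1)>0$ for every $i$. But (9) gives $\sum w_iQ_i'(1)=0$. Hence $Q\le0$.

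For both types of move, the equation now bounds $J''$, and the bound on $J'$ follows. $\square$

**Lemma 4.** *Suppose that $u+\tau\omega$ is admissible for $0\le\tau\le\tau_0$. Let $\gamma^\tau$ denote the legs of a move with fixed data in $M_{u+\tau\omega}$. Then $J=\partial_\tau\gamma^\tau|_{\tau=0}$ satisfies (9) and*

$$J''+\operatorname{Rm}(J,\gamma')\gamma'=-f,\qquad f=2(\nabla\omega\cdot\gamma')\gamma'-|\gamma'|^2\nabla\omega. \tag{10}$$

*Moreover, $\|J\|+\|J'\|\le C\|\omega\|_{C^1}$ and $|\gamma^\tau-\gamma-\tau J|\le C\tau^2\|\omega\|_{C^2}^2$.*

*Proof.* The legs depend smoothly on $\tau$, by Proposition 2 and the implicit function theorem. Differentiating (8) gives (10). The conditions defining a move, including (5), are affine in coordinates, so differentiating them gives (9). Here coordinate and covariant derivatives give the same conditions, by (5).

The same computation applies at every $\tau$. Lemma 3 therefore bounds $\partial_\tau\gamma^\tau$ in $C^1$ by $C\|\omega\|_{C^1}$.

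Differentiating again shows that $\partial_\tau^2\gamma^\tau$ solves the same linear boundary problem with a new right-hand side. That side involves at most three derivatives of $\varphi+\tau\omega$ and two of $\omega$, and it is $O(\|\omega\|_{C^2}^2)$. Lemma 3 and Taylor's formula finish the proof. $\square$

In the next three lemmas, $\delta>0$ is sufficiently small, $r=\delta^4$, and *all initial points of the move have Euclidean distance at least $4\delta$ from $\Sigma$*. The first of them is where the hypothesis on $H$ enters.

**Lemma 5.** *Let $I$ be a subarc of a leg, of length at least $\delta$. There is $q\in I$ such that, for every $g\in G$, some ball $B(hgq,r)$ with $h\in H$ misses all the legs.*

*Proof.* Suppose not. Then for every $q\in I$ there are $g\in G$ and a map $\iota$ from $H$ to the set of legs such that

$$d(hgq,\iota(h))\le Cr\qquad\text{for all }h\in H.$$

There are at most $|G|m^{|H|}$ pairs $(g,\iota)$. For each pair, the corresponding points $q$ form an interval, by convexity. Hence one pair works on a subarc of length $\lambda=c\delta$.

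Let $\alpha$ be the complete unit-speed geodesic containing $gI$, with $\alpha(0)$ nearest to the origin. For each $h$, a subarc $h\alpha([s,s+\lambda])$ lies within $Cr$ of the leg $\iota(h)$. The extension of that leg therefore has a unit-speed parametrization $\beta$ with $d(h\alpha(t),\beta(t))\le Cr$ at both ends of $[s,s+\lambda]$. By convexity, this holds on the whole interval.

By (8), the coordinate difference $D=h\alpha-\beta$ satisfies $|D''|\le C(|D|+|D'|)$. On $[s,s+\lambda]$ we have

$$\max|D'|\le Cr/\lambda+\lambda\max|D''|,$$

so $|D'|\le C\delta^3$ there. Gronwall's inequality gives $|D|\le C\delta^3$ on any parameter interval bounded in terms of $R$.

If $\iota(h)=\iota(h')$, it follows that for some sign and some bounded $t_1$,

$$d(h'\alpha(t),h\alpha(\pm t+t_1))\le C\delta^3\qquad(|t|\le8R).$$

Take $t=0$ and recall that $H$ fixes the origin. Then $d(0,\alpha(t_1))\le d(0,\alpha(0))+C\delta^3$, and Proposition 1(3) gives $|t_1|\le C\delta^{3/2}$.

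Equip curves on $[-8R,8R]$ with the uniform distance. Modulo reversal of the parameter, we have covered the orbit $H\alpha$ by $m$ sets of diameter $O(\delta^{3/2})$. By Lemma 2, every $h\alpha$ is within $O(\delta^{3/2})$ of $\alpha$ or of its reversal. Since $m\ge2$, Lemma 2 applies again and shows that $H\alpha$ itself has diameter $O(\delta^{3/2})$.

Let $p$ be the initial point of the leg containing $I$. Then $gp\in\alpha([-8R,8R])$, so its $H$-orbit has diameter $O(\delta^{3/2})$. The Euclidean mean of this orbit lies in $E^H$. This is impossible for small $\delta$, because $gp$ is at distance at least $4\delta$ from $\Sigma$. $\square$

**Lemma 6.** *Let $\eta$ be sufficiently small in terms of $G,m,R$. Suppose that $y=\gamma_i(t_0)$ satisfies $|\pi y|<\delta^{36}$. Then there are a smooth invariant function $\omega$ and a Euclidean unit vector $\nu$ such that:*

1. *$\omega$ is compactly supported within Euclidean distance $3\delta$ of $\Sigma$, and $\|\omega\|_{C^j}\le Cr^{1-j}$ for $j=1,2,3$;*
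2. *$\nu$ is orthogonal to $E^H$ and to $\gamma_i'(t_0)$;*
3. *the solution of (9) and (10) satisfies $|\nu\cdot J_i(t_0)|\ge\delta^8$.*

*Proof.* Evaluation at $y$ will mean evaluation on leg $i$ at time $t_0$.

*Step 1: locating the perturbation.* We choose a subarc $I$ of a leg $\gamma_j$ on which $|\pi x|$ passes from $2\delta$ to $\delta$ and stays between these values. There are two situations.

- For a move (E), or a move (B) with $|\pi z|\ge\delta$, take $j=i$ and choose $I$ between $p_i$ and $y$.
- For a move (B) with $|\pi z|<\delta$, choose $I$ on a leg with $w_j\ge1/m$.

In case (a), choose $q\in I$ by Lemma 5. In case (b), take any $q\in I$.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\chi^g(x)=\chi(|x-gq|/r)$. Along a leg of length $\ell$, define

$$f^g=\ell^2e^{-\varphi}\chi^g,\qquad f^*=\sum_{g\in G}f^g.$$

Consider the arc that starts at $q$ and runs toward $p_j$ until it leaves $B(q,r/2)$. Its parameter length is at least $cr/\ell_j$, where $\ell_j\ge\delta$ is the length of $\gamma_j$. The integral of $f^1$ over it is therefore at least $c\delta r$.

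Its parameters $s$ satisfy $s\ge c\delta$, and also $t_0\ge c\delta$. In the first situation we further have $t_0-s\ge c\delta$ and, for (B), $1-t_0\ge c\delta$. In every case, the kernel of $\mathcal P$ at $y$ is at least $c\delta^2$ on this arc. Hence

$$\mathcal Pf^*(y)\ge\mathcal Pf^1(y)\ge c\delta^3r=c\delta^7. \tag{11}$$

*Step 2: the perturbation.* For a Euclidean unit vector $a$ to be chosen, let

$$\omega(x)=-\sum_{g\in G}\big((x-gq)\cdot ga\big)\chi^g(x).$$

This function is invariant and satisfies assertion 1. With the unit fields $X^g=e^{-\varphi}ga$, the forcing term in (10) is

$$f=\sum_gf^gX^g-2\sum_g\chi^g\,(ga\cdot\gamma')\gamma'+\tilde f, \tag{12}$$

where $\tilde f$ collects the terms containing $\nabla\chi^g$. We shall choose $a$ so that

$$|(x-gq)\cdot ga|\le Cr^2\quad\text{whenever }x\in B(gq,r)\text{ lies on a leg}. \tag{13}$$

Then, on a leg of length $\ell>0$, we have $\|\tilde f\|\le C\ell^2r$, and $\tilde f$ is supported on a parameter set of measure at most $Cr/\ell$. On a constant leg, $f=0$. Thus

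$$\mathcal P\|\tilde f\|\le Cr^2=C\delta^8. \tag{14}$$

*Step 3: choosing $a$ in case (a).* Let $W$ be the invariant subspace generated by the following vectors:

- $p_1,\dots,p_k,z$ for (B), or $p_1,\xi$ for (E);
- $q$ and $\gamma_i'(t_0)$;
- for each $g$ and each leg meeting $B(gq,r)$, one point of that leg in the ball and the velocity there.

There are at most $2m|G|+m+3<4m|G|$ generators. By complete reducibility, $W^\perp$ contains a regular representation. Equivalent orthogonal representations are orthogonally equivalent, so we can choose $a\in W^\perp$ with $(ga)_{g\in G}$ orthonormal. Taylor expansion at the selected points gives (13).

Along a leg, $s(t)=\gamma(t)\cdot ga$ satisfies, by (8),

$$(e^{2\varphi}s')'=\ell^2\Big(\frac{2s}{1-|\gamma|^2}+\nabla u\cdot ga\Big).$$

For (B), it vanishes at both ends. Multiplying by $s$ and integrating by parts gives $|s|\le C\eta\ell^2$. Since $s'$ vanishes somewhere, the equation then gives $|s'|\le C\eta\ell^2$. For (E), we have $s(0)=s'(0)=0$, and Gronwall's inequality gives the same bounds.

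The covariant derivative of $X^g$ along a leg is therefore

$$e^{-\varphi}\big((\nabla\varphi\cdot ga)\gamma'-(\gamma'\cdot ga)\nabla\varphi\big)=O(\eta).$$

Let $V^g$ be the parallel field along the move that equals $X^g$ at $z$ for (B), or at $p_1$ for (E). The fields $V^g$ are orthonormal, and

$$\|V^g-X^g\|\le C\eta,\qquad|\langle V^g,\gamma'\rangle|\le C\eta\ell. \tag{15}$$

*Step 4: the response in case (a).* Lemma 3, (12) and (14) give

$$\|J\|+\mathcal P\|J\|\le C(\mathcal Pf^*+\delta^8). \tag{16}$$

The curvature tensor satisfies

$$\operatorname{Rm}(J,\gamma')\gamma'=-\ell^2J+\langle J,\gamma'\rangle\gamma'+O(\eta\|J\|).$$

By (10), (12) and (15), the function $v^g=\langle J,V^g\rangle$ therefore satisfies (9) and

$$-(v^g)''+\ell^2v^g=f^g+O\big(\eta f^*+\eta\|J\|+\|\tilde f\|\big).$$

Choose $g$ with $\mathcal Pf^g(y)\ge\mathcal Pf^*(y)/|G|$. By the choice of $q$, there is $h\in H$ with $f^{hg}\equiv0$, and necessarily $h\ne1$. Lemma 3(2), (14) and (16) give

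$$|v^g(y)-v^{hg}(y)|\ge(c-C\eta)\mathcal Pf^*(y)-C\delta^8.$$

By (15) and (16), an estimate of the same form holds for $|\langle J,X^g-X^{hg}\rangle|$ at $y$.

Put $\nu=(ga-hga)/\sqrt2$. This unit vector is orthogonal to $E^H$ and to $W$. For small $\eta$ and $\delta$, (11) yields

$$|\nu\cdot J(y)|\ge c\delta^7-C\delta^8\ge\delta^8.$$

*Step 5: case (b).* Here $E^H=\{0\}$, and the legs form a single geodesic segment. Its points in $B(0,3\delta)$ are at arclength $O(\delta)$ from $y$. They therefore lie within $C\delta^2$ of a straight line through the origin.

No rotation $g\ne1$ preserves this line, since $G$ has odd order. Hence the balls $B(gq,r)$ with $g\ne1$ miss the segment. Let $a$ be a Euclidean unit normal to the segment at $q$. Then (13) holds.

Let $V$ be the parallel unit normal pointing in the direction of $a$ at $q$, and let $\kappa$ be the Gaussian curvature. The function $v=\langle J,V\rangle$ satisfies (9) and

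$$-v''-\kappa\ell^2v=f^1(1+O(r))+O(\|\tilde f\|).$$

Lemma 3(2), (11) and (14) give $|v(y)|\ge c\delta^7$. Take for $\nu$ a Euclidean unit normal at $y$. $\square$

From now on, $\eta$ is fixed as in Lemma 6, and the smallness of $\delta$ may depend on it.

**Lemma 7.** *Suppose that $u$ is admissible with $\|u\|_{C^3}\le\eta/2$. Select a leg and one of the subspaces $gE^H$. There is an admissible $\hat u$ with the following properties, where distances are Euclidean:*

1. *$\|\hat u-u\|_{C^3}\le\delta$, and $\hat u=u$ at distance greater than $3\delta$ from $\Sigma$;*
2. *replacing $u$ by $\hat u$ moves every leg by at most $\delta$;*
3. *in $M_{\hat u}$, the selected leg has distance at least $\delta^{36}$ from the selected subspace.*

*Proof.* Replacing $H$ by a conjugate, we may assume that the subspace is $E^H$. Let $\gamma$ be the selected leg. If $|\pi\gamma|\ge\delta^{36}$ everywhere, take $\hat u=u$.

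Otherwise choose $t_0$ with $|\pi\gamma(t_0)|<\delta^{36}$, apply Lemma 6, and put $\hat u=u+\delta^{27}\omega$. Then $\|\hat u-u\|_{C^3}\le C\delta^{19}$. By Lemma 4, on every leg,

$$\hat\gamma=\gamma+\delta^{27}J+O(\delta^{46}),\qquad\|J\|+\|J'\|\le C. \tag{17}$$

This proves assertions 1 and 2.

If $|t-t_0|\le\delta^{18}$, the orthogonality properties of $\nu$ give $\nu\cdot\gamma(t)=O(\delta^{36})$. By (17),

$$|\pi\hat\gamma(t)|\ge|\nu\cdot\hat\gamma(t)|\ge\delta^{35}-C\delta^{36}\ge\delta^{36}.$$

It remains to treat the other values of $t$. By invariance, $\pi\nabla\varphi$ vanishes on $E^H$. Hence (8) gives

$$|\pi\gamma''|\le C(|\pi\gamma|+|\pi\gamma'|).$$

Since $|\pi\gamma(0)|\ge4\delta$, Gronwall's inequality implies $|\pi\gamma'(t_0)|\ge c\delta$. Thus $|\pi\gamma(t_0\pm\delta^{18})|\ge c\delta^{19}$ whenever these parameters lie in $[0,1]$.

The Riemannian distance to $\operatorname{Fix}(H)$ is convex along $\gamma$ and comparable to $|\pi\gamma|$. Consequently, $|\pi\gamma(t)|\ge c\delta^{19}$ for all $|t-t_0|\ge\delta^{18}$. The displacement in (17) is $O(\delta^{27})$, so assertion 3 follows. $\square$

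**Theorem 2.** *Let $H$ and $E$ be as above. Let $x_0\in E\setminus\Sigma$ satisfy $|x_0|\le1/5$, and put $A=37^{m|G|}$. For every $R\ge2$ and every sufficiently small $\eta>0$, there is $\delta_0\in(0,1)$ with the following property.*

*For every $m$-algorithm of range $R$ and every $N$, there is an admissible $u$ such that the algorithm, run on $M_u$ from $x_0$, satisfies*

$$d(K_n,\operatorname{Fix}(G))\ge\delta_0^{\,A^n}\qquad(0\le n\le N).$$

*Proof.* Every admissible $u$ gives an instance in $\mathcal H(G)$. Choose $\delta_0\le\min(1/8,\eta/4)$ so small that Lemma 7 applies for all $\delta\le\delta_0$, and that $x_0$ has Euclidean distance at least $4\delta_0$ from $\Sigma$. Put

$$s=m|G|,\qquad\theta_j=\delta_0^{\,37^j},\qquad\delta_n=\theta_{sn}=\delta_0^{\,A^n}.$$

Starting from $u_0=0$, we construct admissible functions $u_n$ with two properties. First, $\|u_n\|_{C^3}\le\sum_{j<sn}\theta_j$. Second, the set $K_n$ produced on $M_{u_n}$ has Euclidean distance at least $4\delta_n$ from $\Sigma$. Note that $\sum_j\theta_j\le2\delta_0\le\eta/2$.

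Given $u_n$, fix the data of the next move chosen on $M_{u_n}$. They satisfy our standing bounds, because the algorithm has range $R$. There are at most $s$ pairs consisting of a leg and a subspace $gE^H$. Apply Lemma 7 to these pairs in turn, with $\delta=\theta_{sn},\theta_{sn+1},\dots$, and call the result $u_{n+1}$.

A pair treated with $\theta_j$ is separated by at least $\theta_j^{36}$. The later changes move its leg by at most $2\theta_{j+1}$ in total. Its final separation is therefore at least

$$\theta_j^{36}-2\theta_{j+1}\ge6\theta_{j+1}\ge4\delta_{n+1}.$$

Since $\Sigma$ is invariant, all $G$-images of the new legs are at least $4\delta_{n+1}$ away from it.

All these changes occur within $3\delta_n$ of $\Sigma$, so $u_{n+1}=u_n$ on a neighborhood of $K_n$. The earlier legs remain geodesics, and (5) still holds for the earlier barycenters. By uniqueness and induction over the moves, the algorithm run on $M_{u_{n+1}}$ repeats its first $n$ moves with the same results. It then chooses the data that we fixed. This completes the construction.

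Take $u=u_N$. The conclusion follows because $\operatorname{Fix}(G)\subset\Sigma$ and Riemannian distances dominate Euclidean ones. $\square$

We can now state the dichotomy.

**Theorem 3.** *Let $G$ be a nontrivial finite group, $m\ge2$ and $R\ge2$.*

1. *If every composition factor of $G$ embeds in $S_m$, then $e_N(G,m,R)=0$ for $N\ge\log_2|G|$.*
2. *Otherwise, there are constants $1<A_1<A_2$ such that, for all sufficiently large $N$,*
$$\exp(-A_2^{\,N})\le e_N(G,m,R)\le\exp(-A_1^{\,N}).$$
*The optimal number of moves for accuracy $\varepsilon$ is then $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$, and iteration (7) attains this order.*

*Proof.* The first assertion follows from Lemma 1 and Theorem 1(1).

In the second case, Lemma 1 supplies $H$, and Theorem 2 in case (a) gives the lower bound with $A_2=2A$.

By the linear estimate of Theorem 1(2), iteration (7) reaches $|G|\rho_{n_0}\le e^{-1}$ for some $n_0$ depending only on $|G|$. The quadratic estimate then gives $|G|\rho_n\le\exp(-2^{n-n_0})$ for $n\ge n_0$. Each iteration takes $|G|-1$ moves, so the upper bound holds with $A_1=2^{1/|G|}$. $\square$

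**Remark 2.** *The functions $u_n$ in the proof of Theorem 2 converge in $C^3$, and their limit agrees with $u_n$ near $K_n$. For each algorithm, the bound therefore holds for all $n$ on a single metric of class $C^3$.*

*Theorem 3 also holds for residuals. Indeed, if $S,T$ generate $G$, then (6) gives*

$$|G|^{-1}d(x,\operatorname{Fix}(G))\le\max\{d(x,Sx),d(x,Tx)\}\le2\,d(x,\operatorname{Fix}(G)).$$

**Example 1.** A group has a $2$-chain exactly when its order is a power of two. The point reflection used in [10] is the simplest such case.

Consider nonexpansive mappings with $T^n=I$. If $n$ is a power of two, then $\log_2n$ midpoints give a fixed point. If $n$ has an odd prime factor $p$, apply Theorem 2 in case (b) to a rotation of order $p$. No $2$-algorithm of bounded range is then exact in a bounded number of moves, even on surfaces whose curvature is arbitrarily close to $-1$.

Iteration (4) does not attain the optimal order. If $S=T$ is the rotation of the Euclidean plane by $2\pi/3$, each convex combination in (4) multiplies the norm by at least $1/2$. Hence $|x_n|\ge8^{-n}|x_0|$ for all choices of the parameters.

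Table 1 lists some further consequences of Theorem 3.

| Mappings | Group | Least $m$ giving finite termination |
|---|---|---|
| $T^n=I$, $n\ge2$ | cyclic | largest prime factor of $n$ |
| $S^2=T^2=(ST)^n=I$ | dihedral | largest prime factor of $2n$ |
| $S^2=T^3=(ST)^4=I$ | $S_4$ | $3$ |
| $S^2=T^3=(ST)^5=I$ | $A_5$ | $5$ |

Table 1: Size of the barycenters needed to solve (1) exactly on all Hadamard manifolds.

We finish with an application to means. A *formula of width $m$* is a finite composition of weighted barycenters of at most $m$ points and of maps

$$(x,y_1,\dots,y_k)\mapsto\exp_x\Big(\sum_it_i\exp_x^{-1}y_i\Big).$$

Here $k$ is arbitrary, and all weights and real coefficients are constant. A formula is *symmetric* if, on every Hadamard manifold, its value is unchanged by permutations of its arguments.

**Theorem 4.** *Let $2\le m<n$. A symmetric formula of width $m$ in $n$ variables exists if and only if $(m,n)=(3,4)$.*

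*Proof.* For $(m,n)=(3,4)$, use Poloni's construction [17]. With $\#=\#_{1/2}$, take the equal-weight barycenter of

$$(x_1\#x_2)\#(x_3\#x_4),\qquad(x_1\#x_3)\#(x_2\#x_4),\qquad(x_1\#x_4)\#(x_2\#x_3).$$

A permutation of the variables permutes these three points, so the formula is symmetric.

In all other cases, the alternating group $A_n$ has no proper subgroup of index at most $m$. Suppose that a symmetric formula exists. Take $G=H=A_n$, and let $g_1,\dots,g_n$ represent the left cosets of $A_{n-1}$.

Evaluating the formula at $g_1x_0,\dots,g_nx_0$ is an $m$-algorithm with a fixed number of moves. Its range is bounded, because each operation enlarges a ball containing the current points by at most a constant factor.

In case (a), let $x_0$ be a small nonzero multiple of the indicator function of $A_{n-1}$ in one copy of the regular representation. Then $x_0\notin\Sigma$, and $G$ permutes the points $g_ix_0$. Since the formula is symmetric and commutes with isometries, its value is fixed by $G$ in every $M_u$. This contradicts Theorem 2. $\square$

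## 4 Conclusions

For nonexpansive mappings that generate a finite group, the group determines what a multi-step geodesic method can guarantee. If its composition factors embed in $S_m$, finitely many barycenters of at most $m$ points give an exact solution. Otherwise, under a lower curvature bound, the best worst-case convergence of the algorithms in Definition 2 is doubly exponential. The stationary iteration (7) attains this order, and adding steps or adapting parameters can improve its cost only by a constant factor.

The lower bound concerns deterministic algorithms of bounded range and uses metrics of variable curvature. It makes no claim about a prescribed manifold, such as hyperbolic space or the cone of positive definite matrices. We have also not determined the optimal rate without a lower curvature bound, where Theorem 1 guarantees only linear convergence.
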